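# Separate Demapping of Amplitude and Phase over the AWGN Channel: Discrete Optimal Amplitudes and the Asymptotic Gap to Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an input with independent amplitude and phase, the polar decomposition of Xie, Wang and Yang splits the mutual information into an amplitude term, a phase term and a cross term. A receiver that demaps amplitude and phase separately collects the first two. We ask what kind of input maximizes their sum over the complex additive white Gaussian noise (AWGN) channel under an average power constraint, and how far the maximum falls short of capacity. At every signal-to-noise ratio (SNR), every maximizing input has a discrete amplitude. Above 0 dB it has infinitely many rings. The gap to capacity is always positive. In nats, it is asymptotic to $\mathrm{SNR}^4/8$ at low SNR and to $\log(\mathrm{SNR})/(8\,\mathrm{SNR})$ at high SNR. If the amplitude is kept Rayleigh, every best phase distribution has finitely many points. Finally, at every SNR, some finite equiprobable product amplitude phase shift keying (product-APSK) constellation strictly outperforms the Gaussian input under separate demapping.

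## I. Introduction

A complex-valued channel input can be written as $X=RU$, where $R\ge0$ is the amplitude and $U$ is the phase, viewed as a point of the unit circle. When $R$ and $U$ are independent, Xie, Wang and Yang [1] showed that the mutual information between $X$ and the output $Y$ satisfies

$$
I(X;Y)=\underbrace{I(R;Y)}_{\text{amplitude term}}+\underbrace{I(U;Y)}_{\text{phase term}}+\underbrace{I(R;U|Y)}_{\text{cross term}}. \tag{1}
$$

Suppose that amplitude and phase carry separate codes and are demapped symbol by symbol, with no exchange between the decoders. This is parallel decoding of levels in the sense of [2], and it achieves the sum of the first two terms. For the AWGN channel with unit noise variance and SNR $s$, the best such rate is

$$
C_{\rm sep}(s)=\max\big\{I(R;Y)+I(U;Y):\ R,U\text{ independent},\ \mathbb E R^2\le s\big\}. \tag{2}
$$

Earlier work evaluates polar decompositions for prescribed inputs. Goebel *et al.* [3] introduced a four-term decomposition and applied it to partially coherent channels. In [1], the cross term of the Gaussian input was found to vanish at both ends of the SNR range and to peak numerically near 0.08 bit. The product-APSK constellations studied there are designed to imitate that input. Méric [4] proved that APSK constellations of this kind approach capacity under joint demapping. Later designs with independent amplitude and phase use multistage receivers [5], [6]. To our knowledge, the maximization (2) has not been studied, and no upper bound on it below $\log(1+s)$ has been published.

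In this paper we show that the Gaussian input is never the solution of (2), and that discrete inputs arise without being imposed. There are three results.

1. With a Rayleigh amplitude, every best phase distribution has finite support. At every SNR, the constellations of [1] with suitable numbers of rings and phases have a larger separate-demapping rate than the Gaussian input (Theorem 1).
2. For every phase distribution and every SNR, every best amplitude distribution is discrete. It has infinitely many points when $s>1$. In particular, this holds for every maximizer of (2) (Theorem 2).
3. The gap $\log(1+s)-C_{\rm sep}(s)$ is positive. It is asymptotic to $s^4/8$ as $s\to0$ and to $(\log s)/(8s)$ as $s\to\infty$ (Theorem 3).

Discrete optimal amplitudes are classical under a peak constraint, by the work of Smith [7] and of Shamai and Bar-David [8]. The closest result to ours is that of Katz and Shamai [9], who obtained infinitely many rings under an average power constraint when the channel has phase noise. Our channel has neither a peak constraint nor phase noise. We borrow from these works the combination of Kuhn–Tucker conditions with analyticity. However, the objective in (2) is a difference of concave functionals, and the phase cannot be assumed uniform. We therefore also use second variations. Abbe and Zheng [10] used second-order perturbations to improve on Gaussian inputs when interference is treated as noise. Here they serve to constrain the support of an unknown maximizer.

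Section II sets up the problem. Sections III and IV treat Gaussian and product-APSK inputs. Section V describes the optimal inputs, Section VI determines the asymptotic gap, and Section VII concludes. Three technical proofs are placed in the Appendix.

We use the following notation. Logarithms are natural, $j=\sqrt{-1}$, and $\langle x,y\rangle=\operatorname{Re}(xy^*)$. Differential entropy is $h(\cdot)$, relative entropy is $D(\cdot\|\cdot)$, and $I_n(\cdot)$ is the modified Bessel function of the first kind. The expectation of $S$ over an event $\mathcal E$ is $\mathbb E[S;\mathcal E]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. The Separate-Demapping Rate

Consider the channel

$$
Y=RU+W,\qquad W\sim\mathrm{CN}(0,1),
$$

where $R\sim\mu$, $U\sim\nu$ and $W$ are independent, and $\mathbb ER^2\le s$. Write $U^*W=N+jN'$. Then $N$ and $N'$ are independent $N(0,1/2)$ variables, independent of $(R,U)$, and

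$$
Y=U(V+jN'),\qquad V=\langle Y,U\rangle=R+N.
$$

Let $\phi(y)=\pi^{-1}e^{-|y|^2}$, and define

$$
m(v)=\int e^{2rv-r^2}\mu(dr),\quad \bar m(y)=\int m(\langle y,u\rangle)\,\nu(du),\quad M(z)=\int e^{2\langle z,u\rangle}\nu(du).
$$

The density of $V$ is $\pi^{-1/2}e^{-v^2}m(v)$, and the output densities are

$$
p(y)=\phi(y)\bar m(y),\qquad p(y|u)=\phi(y)m(\langle y,u\rangle),\qquad p(y|r)=\phi(y)e^{-r^2}M(ry). \tag{3}
$$

The function $f=\log m$ is convex and nondecreasing, and

$$
2v\,\mathbb ER-\mathbb ER^2\le f(v)\le\max(v,0)^2,\qquad f(-|y|)\le\log\bar m(y)\le f(|y|). \tag{4}
$$

Our structural results hold for any positive weighting of the two rates. For $0<b<1$ let

$$
J_b(\mu,\nu)=(1-b)I(R;Y)+bI(U;Y)=h(Y)-(1-b)h(Y|R)-b\,h(Y|U). \tag{5}
$$

The objective in (2) is $2J_{1/2}$. The conditional entropies are

$$
h(Y|U)=h(V)+h(N'),\qquad h(Y|R)=h(W)+\mathbb E\,i(R),
$$

where $i(r)=I(U;rU+W)$ is nondecreasing for $r\geq 0$ and at most $\log(1+r^2)$.

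Appendix A shows that $J_b$ is weakly continuous on the compact set of admissible pairs $(\mu,\nu)$. Hence maxima over $\mu$, over $\nu$, or over both are attained.

We shall use the following expansion twice. If one of the densities above, say $p$, is replaced by $(1+tk)p$, with $k$ bounded and of mean zero, then its entropy changes by

$$
-t\int kp\log p-\frac{t^2}{2}\int k^2p+O(t^3). \tag{6}
$$

Finally, let $\phi_s$ be the density of $\mathrm{CN}(0,1+s)$. By (1),

$$
\log(1+s)-I(R;Y)-I(U;Y)=D(p\|\phi_s)+I(R;U|Y)+\frac{s-\mathbb ER^2}{1+s}. \tag{7}
$$

A Gaussian input makes the divergence zero, and a constant amplitude makes the cross term zero. Problem (2) asks for the best compromise.

## III. Gaussian Inputs

Let $X\sim\mathrm{CN}(0,s)$, and put $q=s/(1+s)$ here and below. We quantify the two limiting cases discussed in [1].

### A. The Cross Term at High SNR

Given $Y=y$, the input is $\mathrm{CN}(qy,q)$. Let $\gamma(a)$ be the mutual information between the modulus and the phase of $a+W$, for $a\ge0$. Since $q|Y|^2$ is exponential with mean $s$,

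$$
I(R;U|Y)=\frac1s\int_0^\infty e^{-t/s}\gamma(\sqrt t)\,dt.
$$

Given $|a+W|=r$, the angle of $a+W$ has the von Mises density proportional to $e^{\kappa\cos\theta}$, with $\kappa=2ar$. Let $\Lambda=\log I_0$. The divergence of this law from the von Mises law with parameter $2a^2$ is $\frac12\Lambda''(\tilde\kappa)(2ar-2a^2)^2$ for some intermediate $\tilde\kappa$. Mutual information is at most the average divergence from any fixed law, so

$$
\gamma(a)\le2a^2\,\mathbb E\big[(|a+W|-a)^2\Lambda''(\tilde\kappa)\big].
$$

Here $\Lambda''(\kappa)$ is the variance of $\cos\theta$. It is at most 1, which gives $\gamma(a)\le2a^2$. By Laplace's method it is asymptotic to $1/(2\kappa^2)$ as $\kappa\to\infty$.

As $a\to\infty$, the event $|W|>\sqrt a$ contributes an exponentially small amount. Off this event, $\tilde\kappa=2a^2(1+o(1))$ uniformly. Moreover $\mathbb E(|a+W|-a)^2\to1/2$. Hence $\gamma(a)\le(1+o(1))/(8a^2)$, and

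$$
I(R;U|Y)\le(1+o(1))\frac{\log s}{8s},\qquad s\to\infty. \tag{8}
$$

Theorem 3 will show that (8) is tight.

### B. The Cross Term at Low SNR

For a fixed variable $S$ of finite variance, $I(S;\sqrt sS+W)=s\operatorname{Var}S+o(s)$ as $s\to0$ [11]. Thus $I(R;V)=(1-\pi/4)s+o(s)$, and $\mathbb E\,i(R)=s+o(s)$ by dominated convergence. By (5),

$$
I(R;Y)+I(U;Y)=2\log(1+s)-\mathbb E\,i(R)-I(R;V)=\frac\pi4s+o(s).
$$

So although the cross term tends to zero, it costs the Gaussian input a factor $4/\pi$ in power, or 1.05 dB, in the low-SNR limit.

## IV. Product-APSK Inputs

We now keep the Rayleigh amplitude law $\mu_s$, with density $(2r/s)e^{-r^2/s}$, and vary the phase. Let $\nu_L$ be uniform on $L$ equally spaced phases, and let $\nu_\infty$ be uniform on the circle.

**Theorem 1.** *Let $s>0$ and $0<b<1$.*

*(a) Every maximizer of $J_b(\mu_s,\cdot)$ has finite support.*

*(b) For all sufficiently large $L$, we have $J_b(\mu_s,\nu_L)>J_b(\mu_s,\nu_\infty)$.*

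*(c) Fix such an $L$. Take the equiprobable product-APSK constellation of [1] with $L$ phases and $K$ rings, with $r_k^2\propto-\log(1-(k+\frac12)/K)$ for $0\le k<K$, scaled to power $s$. For all sufficiently large $K$, it has a larger $J_b$ than the input $\mathrm{CN}(0,s)$.*

By (3), a receiver that knows $R$ needs only $Z=RY$ to infer the phase. The following lemma says that functions of $Z$ concentrated far from the origin are poorly predicted from $Y$ alone. It is proved in Appendix B.

**Lemma 1.** *Let $\mu=\mu_s$. There are $c,C>0$, depending only on $s$, such that for every $\nu$ and every bounded real function $\psi$,*

$$
\mathbb E\big[\mathbb E[\psi(Z)|Y]^2\big]\le C\,\mathbb E\big[\psi(Z)^2e^{-c|Z|}\big]. \tag{9}
$$

### A. The Best Phase Distribution

Let $\nu$ be a maximizer. For bounded $g$ with $\mathbb Eg(U)=0$, put

$$
\psi(z)=\frac1{M(z)}\int g(u)e^{2\langle z,u\rangle}\nu(du).
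$$

Replacing $\nu$ by $(1+tg)\nu$ multiplies $p(y|r)$ by $1+t\psi(ry)$ and $p(y)$ by $1+t\,\mathbb E[\psi(Z)|Y=y]$. It leaves $h(Y|U)$ unchanged. By maximality, (6) and (9),

$$
(1-b)\,\mathbb E\psi(Z)^2\le\mathbb E\big[\mathbb E[\psi(Z)|Y]^2\big]\le C\,\mathbb E\big[\psi(Z)^2e^{-c|Z|}\big]. \tag{10}
$$

Suppose that $\nu$ has infinite support. Laplace transforms determine measures, so the functions $\psi$ then form an infinite-dimensional space. Choose in it a sequence $\psi_n$ that is orthonormal in $L^2(P_Z)$.

The integral $c_0=\int_{|w|\le1}e^{2\langle w,u\rangle}dw$ does not depend on $u$. Therefore

$$
\psi_n(z)M(z)=\frac1{c_0}\int_{|w|\le1}\psi_n(z+w)M(z+w)\,dw.
$$

The density of $Z$ is bounded below on bounded sets (see Appendix B). Thus $\psi_n(z)$ is the inner product of $\psi_n$ with an element of $L^2(P_Z)$ whose norm is locally bounded in $z$. It follows that the $\psi_n$ are locally uniformly bounded and, by Bessel's inequality, tend to zero pointwise.

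Consequently $\limsup_n\mathbb E[\psi_n(Z)^2e^{-c|Z|}]\le e^{-cT}$ for every $T$. The right side of (10) tends to zero while the left side equals $1-b$. This contradiction proves (a).

### B. Equally Spaced Phases

In this subsection expectations refer to the Gaussian input. Rotations do not affect $J_b$, so we take $\nu_L$ on the $L$-th roots of unity. The likelihood ratio of $(R,Y)$ under $\nu_L$ against $\nu_\infty$ is $1+\psi_L(Z)$, where

$$
\psi_L(z)=2\sum_{k\ge1}\frac{I_{kL}(2|z|)}{I_0(2|z|)}\cos(kL\arg z),\qquad 1+\psi_L(z)\le\frac{e^{2|z|}}{I_0(2|z|)}\le C(1+|z|).
$$

The law of $(R,|Y|)$ does not depend on $\nu$, and under $\nu_\infty$ the densities $p(y)$ and $p(y|r)$ are radial. Passing to $\nu_L$ therefore lowers each of $h(Y|R)$ and $h(Y)$ by the corresponding divergence. With $\omega(x)=(1+x)\log(1+x)-x$, this gives

$$
J_b(\mu_s,\nu_L)-J_b(\mu_s,\nu_\infty)=(1-b)\,\mathbb E\,\omega(\psi_L(Z))-\mathbb E\,\omega\big(\mathbb E[\psi_L(Z)|Y]\big).
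$$

We have $x^2/(2\max(1,1+x))\le\omega(x)\le x^2$. By Lemma 1, the difference is at least

$$
\mathbb E\left[\psi_L(Z)^2\left(\frac{c'}{1+|Z|}-Ce^{-c|Z|}\right)\right], \tag{11}
$$

with positive constants independent of $L$. Choose $T$ so that the inner bracket is positive for $|Z|\ge T$.

The mean of $\psi_L^2$ on the circle $|z|=t$ is $a_L(t)=2\sum_kI_{kL}(2t)^2/I_0(2t)^2$. Since $I_n(2t)/t^n$ increases with $t$,

$$
a_L(t)\le4^{-L}I_0(6T)^2\,a_L(t')\qquad\text{for }t\le T,\quad 2T\le t'\le3T.
$$

For large $L$, the positive contribution of $2T\le|Z|\le3T$ to (11) thus outweighs that of $|Z|\le T$. This proves (b).

The amplitude laws in (c) converge weakly to $\mu_s$ as $K\to\infty$. Hence (c) follows from (b) and the continuity of $J_b$. ∎

## V. Optimal Inputs

We next optimize the amplitude, with no assumption on the phase.

**Theorem 2.** *Let $s>0$ and $0<b<1$, and let $\nu$ be any phase distribution. Suppose that $\mu$ maximizes $J_b(\cdot,\nu)$ subject to $\mathbb ER^2\le s$.*

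*(a) The support of $\mu$ has finitely many points in every bounded interval.*

*(b) If $s>b/(1-b)$, the support is infinite.*

*(c) If $\mathbb EU=0$, the support does not contain 0.*

*In particular, every input attaining $C_{\rm sep}(s)$ has a discrete amplitude, with infinitely many rings if $s>1$.*

Note that $\mu$ is not concentrated at 0. That choice gives $J_b=0$, whereas a nonconstant $R$ gives $J_b>0$. Hence $f$ is strictly increasing, and $f(v)\ge cv$ for large $v$.

### A. The Kuhn–Tucker Condition

Let $\mu'$ be admissible, with output density $p'$, and put $p_t=(1-t)p+tp'$. Then $h(p_t)=-\int p_t\log p-D(p_t\|p)$. By (4), $D(p'\|p)$ is finite, so $D(p_t\|p)=o(t)$ by dominated convergence. The same argument applies to $h(V)$.

By (3) and (5), the derivative of $J_b$ toward $\mu'$ is therefore $\int\Psi\,d(\mu'-\mu)$, where

$$
\Psi(r)=(1-b)\big(r^2-i(r)\big)+G(r),\qquad G(r)=b\,\mathbb Ef(r+N)-\mathbb E\log\bar m(rU+W).
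$$

The function $G$ is entire. Indeed, it is the Gaussian convolution of $v\mapsto bf(v)-\mathbb E\log\bar m(U(v+jN'))$, which grows at most quadratically by (4).

Next, (3) gives

$$
i(r)=2r^2-\mathbb E\log M(r^2U+rW).
$$

All derivatives of $\log M$ of positive order are bounded, being cumulants of bounded variables. So this formula extends $i$ to an even $C^\infty$ function on $\mathbb R$. With $\tau=r^2$, the expectation equals

$$
\iint\frac{\log M(z)}{\pi\tau}\,e^{-|z|^2/\tau+2\langle z,u\rangle-\tau}\,dz\,\nu(du),
$$

which is holomorphic for $\operatorname{Re}\tau>0$. Thus $i$ is real analytic on $(0,\infty)$. We do not need analyticity at 0.

Since $\mu$ maximizes the linear functional $\int\Psi\,d\mu'$ over admissible $\mu'$, Lagrange duality provides $\lambda\ge0$ and $\lambda_0\in\mathbb R$ such that $\lambda(s-\mathbb ER^2)=0$ and

$$
\Psi(r)\le\lambda_0+\lambda r^2\quad\text{for }r\ge0,\qquad\text{with equality on the support of }\mu. \tag{12}
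$$

To prove (b), suppose that the support is bounded. Then $f$ and $\log\bar m$ grow at most linearly, so $\Psi(r)=(1-b)r^2+O(r)$ as $r\to\infty$. Hence $\lambda\ge1-b$, and $\mathbb ER^2=s$.

By (12), $r\Psi'(r)=2\lambda r^2$ on the support. We average this identity over $\mu$, using $i'\ge0$, $f'(v)=2\mathbb E[R|V=v]$ and $\nabla\log\bar m(y)=2\mathbb E[X|Y=y]$. The result is

$$
\lambda s\le(1-b)s+b\,\mathbb E\big[\mathbb E[R|V]^2\big]-\mathbb E\big|\mathbb E[X|Y]\big|^2\le s-\frac{s^2}{1+s}.
$$

The last step holds because the estimator $qY$ of $X$ has mean square error $s/(1+s)$. Thus $1-b\le1/(1+s)$, that is, $s\le b/(1-b)$. This proves (b).

If $\mathbb EU=0$, then $\Psi'(0)=b\,\mathbb Ef'(N)>0$. Equality in (12) is then impossible at $r=0$, which proves (c).

### B. The Amplitude Is Discrete

Suppose that the support of $\mu$ has a finite accumulation point. Let

$$
\mathcal B=\{u:\ \langle u,u'\rangle\ge0\text{ for $\nu$-almost every }u'\}.
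$$

We shall show that $\nu(\mathcal B)\ge\sqrt b$ and $\nu(\mathcal B)\le b$. As $0<b<1$, this contradiction will prove (a).

*Step 1: $G$ is even.* The function $\Psi(r)-\lambda_0-\lambda r^2$ vanishes on the support. If the accumulation point is positive, the function vanishes on all of $(0,\infty)$ by analyticity. In either case its zeros accumulate at 0, so all its derivatives vanish at 0.

This function differs from $G$ by a smooth even function. Hence all odd derivatives of $G$ vanish at 0, and since $G$ is entire,

$$
G(r)=G(-r). \tag{13}
$$

In particular, $\nu$ is not a point mass. Otherwise $G(r)=-(1-b)\mathbb Ef(r+N)$ would be strictly decreasing.

*Step 2: the second variation.* Let $g$ be bounded, with $\mathbb Eg(R)=\mathbb E[R^2g(R)]=0$. Then $(1+tg)\mu$ is admissible for small $|t|$. Put $k(V)=\mathbb E[g(R)|V]$. Since $\mathbb E[g(R)|Y,U]=k(V)$, we have $\mathbb E[g(R)|Y]=\mathbb E[k(V)|Y]$. The entropy $h(Y|R)$ is linear in $\mu$, so (6) and maximality give

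$$
b\,\mathbb E|k(V)|^2\le\mathbb E\big|\mathbb E[k(V)|Y]\big|^2. \tag{14}
$$

Without the two constraints on $g$, the functions $\mathbb E[g(R)|V]$ are dense in $L^2(P_V)$. To see this, let $k_0$ be orthogonal to all of them. Then $\int k_0(v)e^{-(v-r)^2}dv=0$ for $\mu$-almost every $r$. By Cauchy–Schwarz and the lower bound on $f$ in (4), this integral is an entire function of $r$. It vanishes on a set with an accumulation point, hence everywhere, and so $k_0=0$.

It follows that (14) holds on a closed subspace of $L^2(P_V)$ of codimension at most two. It extends to complex-valued functions by taking real and imaginary parts.

Fix a bounded interval $\mathcal I$, and let $k_n(v)=e^{jnv}\mathbf 1_{\mathcal I}(v)$. These functions tend weakly to zero, so their distance from that subspace tends to zero. Let $U'$ be a conditionally independent copy of $U$ given $Y$. Then

$$
\mathbb E\big|\mathbb E[k_n(V)|Y]\big|^2=\mathbb E\Big[e^{jn\langle Y,U-U'\rangle};\ \langle Y,U\rangle\in\mathcal I,\ \langle Y,U'\rangle\in\mathcal I\Big].
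$$

Given $(U,U')$, the output $Y$ has a density. By the Riemann–Lebesgue lemma, the right side tends to $P(U'=U,\ V\in\mathcal I)$. So (14) shows that this probability is at least $b\,P(V\in\mathcal I)$. As $\mathcal I$ is arbitrary, for almost every $v$ we have

$$
b\le P(U'=U\,|\,V=v)=\sum_u\nu(\{u\})\,\mathbb E\left[\frac{\nu(\{u\})\,m(v)}{\bar m(u(v+jN'))}\right]. \tag{15}
$$

The sum runs over the atoms of $\nu$, and the fraction is at most 1.

*Step 3: $\nu(\mathcal B)\ge\sqrt b$.* Let $v\to-\infty$. For fixed $u$ and real $t$,

$$
\frac{\bar m(u(v+jt))}{m(v)}=\int\frac{m(v+d)}{m(v)}\,\nu(du'),\qquad d=|v|(1-\langle u,u'\rangle)+t\langle ju,u'\rangle.
$$

Here $d=0$ if $u'=u$, and $d\to+\infty$ otherwise. Fatou's lemma gives three facts about the ratio on the left.

- Its lower limit is at least 1, because $m$ is increasing.
- It tends to infinity if $u\notin\mathcal B$. Indeed, $m(v)\le1$, while $m(v+d)\to\infty$ whenever $\langle u,u'\rangle<0$.
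- It tends to infinity for every $u$ if the least support point $r_{\min}$ of $\mu$ is positive. Indeed, $m(v+d)\ge e^{2r_{\min}d}m(v)$ for $d\ge0$, and $\nu$ is not a point mass.

Taking the upper limit in (15), we conclude that $r_{\min}=0$ and

$$
b\le\sum_{u\in\mathcal B}\nu(\{u\})^2\le\nu(\mathcal B)^2.
$$

*Step 4: $\nu(\mathcal B)\le b$.* For $r>0$, identity (13) reads

$$
\mathbb E\log\bar m(rU+W)-\mathbb E\log\bar m(-rU+W)=b\big[\mathbb Ef(r+N)-\mathbb Ef(-r+N)\big]. \tag{16}
$$

Since $cr\le f(r)\le r^2$ for large $r$, there are arbitrarily large $r$ with $f(2r)\le5f(r)$. We let $r\to\infty$ through such values. By convexity and monotonicity,

$$
|f(r+w)-f(r)|\le4|w|f(r)/r\qquad\text{for }|w|\le r.
$$

Together with (4) and the Gaussian tail, this gives $\mathbb Ef(r+S)=(1+o(1))f(r)$ whenever $|S|\le|W|+2\pi$.

Because $r_{\min}=0$, we have $f(-r)=o(r)$, and Jensen's inequality gives $\mathbb Ef(-r+N)\ge f(-r)$. So the right side of (16) is at most $(b+o(1))f(r)$.

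For the left side, divide the circle into $\lceil r\rceil$ equal arcs. If $u$ lies in the same arc as $U$, then $\langle rU+W,u\rangle\ge r-2\pi-|W|$. We restrict the integral defining $\bar m$ to that arc. The index of the arc has entropy at most $\log\lceil r\rceil$, so

$$
\mathbb E\log\bar m(rU+W)\ge\mathbb Ef(r-2\pi-|W|)-\log\lceil r\rceil=(1+o(1))f(r).
$$

Moreover, $\log\bar m(-rU+W)$ is at most $f(|W|)$ if $U\in\mathcal B$, and at most $f(r+|W|)$ in any case. Hence

$$
\mathbb E\log\bar m(-rU+W)\le(1-\nu(\mathcal B)+o(1))f(r).
$$

The left side of (16) is thus at least $(\nu(\mathcal B)-o(1))f(r)$. Therefore $\nu(\mathcal B)\le b$, which completes the proof of Theorem 2. ∎

### C. The Phase under Envelope Demapping

A further simplification suggested in [1] demaps the amplitude from $|Y|$ alone. For this receiver the optimal phase can be identified.

**Corollary.** *For $s>0$, every admissible input maximizing $I(R;|Y|)+I(U;Y)$ has uniform phase and a discrete amplitude bounded away from zero. It has infinitely many rings if $s>1$.*

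*Proof.* The circular average of $p$ is

$$
p^\circ=\int p_r\,\mu(dr),\qquad p_r(y)=\phi(y)e^{-r^2}I_0(2r|y|). \tag{17}
$$

None of $p^\circ$, $I(R;|Y|)$ and $h(Y|U)$ depends on $\nu$, while $h(Y)=h(p^\circ)-D(p\|p^\circ)$. A maximizer therefore has $p=p^\circ$.

The $n$-th angular Fourier coefficient of $p$ is that of $\nu$ multiplied by $\phi(y)\int e^{-r^2}I_n(2r|y|)\mu(dr)$. This factor is positive for $y\ne0$, so $\nu=\nu_\infty$. For uniform phase $I(R;|Y|)=I(R;Y)$, and Theorem 2 applies with $b=1/2$. ∎

## VI. The Gap to Capacity

**Theorem 3.** *The gap $\Gamma(s)=\log(1+s)-C_{\rm sep}(s)$ is positive for every $s>0$, and*

$$
\Gamma(s)=(1+o(1))\frac{\log s}{8s}\quad(s\to\infty),\qquad \Gamma(s)=(1+o(1))\frac{s^4}{8}\quad(s\to0).
$$

*The first asymptotic value is attained by the Gaussian input, and the second by a single ring with uniform phase.*

Both of these inputs have uniform phase, and $I(R;|Y|)\le I(R;Y)$ in general. So the same asymptotics hold for the receiver of Section V-C.

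Positivity follows from Theorem 2. If $\Gamma(s)=0$, then by (7) a maximizer has $p=\phi_s$. It is then Gaussian, and its amplitude is not discrete.

### A. High SNR

The upper bound follows from (7) and (8). For the converse we use a local statement, proved in Appendix C. It says that wherever the output density is nearly flat, amplitude and phase must be dependent given the output.

**Lemma 2.** *For each $\eta\in(0,1)$ there are $\delta>0$ and $\rho_0\ge1$ with the following property. For every input with independent amplitude and phase, every $|y|\ge\rho_0$ and every $a>0$, the condition*

$$
\int_{|w|\le1}\Big(\sqrt{p(y+w)/a}-1\Big)^2dw\le\delta \tag{18}
$$

*implies $p(y)\,I(R;U|Y=y)\ge(1-\eta)\,a/(8|y|^2)$.*

Take an optimal input. By (7) and the upper bound, $D(p\|\phi_s)=O(s^{-1}\log s)$. Put

$$
H(y)=\int_{|w|\le1}\Big(\sqrt{p(y+w)}-\sqrt{\phi_s(y+w)}\Big)^2dw.
$$

Relative entropy dominates the squared Hellinger distance, so $\int H(y)\,dy\le\pi D(p\|\phi_s)$.

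On the annulus $\mathcal A=\{\rho_0\le|y|\le\sqrt s\}$ we have $\phi_s(y)\ge c/s$. Also $\phi_s(y+w)/\phi_s(y)=1+O(s^{-1/2})$ for $|w|\le1$. With $a=\phi_s(y)$, the integral in (18) is thus at most $CsH(y)+C/s$.

By Markov's inequality, the set $\mathcal S\subset\mathcal A$ on which (18) fails has area $O(\log s)$. Among subsets of $\{|y|\ge1\}$ of a given area, the innermost annulus maximizes the integral of $|y|^{-2}$. Hence $\int_{\mathcal S}|y|^{-2}dy=O(\log\log s)$. Lemma 2 now gives

$$
\Gamma(s)\ge I(R;U|Y)\ge\frac{1-\eta}{8}\int_{\mathcal A\setminus\mathcal S}\frac{\phi_s(y)}{|y|^2}\,dy\ge\frac{1-\eta}{8s}\big(\log s-O(\log\log s)\big).
$$

As $\eta$ is arbitrary, the high-SNR formula follows.

### B. Low SNR

Let $t=|y|^2$ and $r^2=s+\alpha s^2+o(s^2)$. We use $\log I_0(2\sqrt x)=x-x^2/4+O(x^3)$. For fixed $y$, the ring density in (17) satisfies

$$
\begin{aligned}
\log\frac{p_r(y)}{\phi_s(y)}&=\log(1+s)-r^2-qt+\log I_0(2r\sqrt t)\\
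&=s^2\Big[\alpha(t-1)-\frac{t^2-4t+2}{4}\Big]+o(s^2).
\end{aligned} \tag{19}
$$

The polynomials $t-1$ and $(t^2-4t+2)/2$ are orthonormal for the weight $e^{-t}$. Half the mean square of the bracket is therefore $\alpha^2/2+1/8$.

For achievability take $r^2=s$, so that the cross term is zero. The logarithm in (19) is then at most $Cs^2(1+t^2)$ in absolute value, and $p_r/\phi_s\le e(1+s)$. With $\omega$ as in Section IV-B, dominated convergence gives

$$
D(p_r\|\phi_s)=\int\phi_s\,\omega(p_r/\phi_s-1)=\frac{s^4}{8}+o(s^4).
$$

For the converse take an optimal input. By (7), both $D(p\|\phi_s)$ and $I(R;U|Y)$ are $O(s^4)$. We show that the input must be close to a single ring.

*Step 1: moments.* By Pinsker's inequality, $\|p-\phi_s\|_1=O(s^2)$. Comparing characteristic functions gives

$$
\mathbb E[1-\cos\langle\xi,X\rangle]=s/4+O(s^2),\qquad\text{uniformly in }|\xi|=1. \tag{20}
$$

The function $|x|^2/2-2+\cos(\operatorname{Re}x)+\cos(\operatorname{Im}x)$ is nonnegative, and it is at least $c|x|^2$ for $|x|\ge1$. Adding (20) for $\xi=1$ and $\xi=j$, and using $\mathbb ER^2\le s$, we obtain

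$$
\mathbb ER^2=s+O(s^2),\qquad\mathbb E[R^2;R>1]=O(s^2). \tag{21}
$$

Rotate the input so that $\mathbb E\operatorname{Re}U=0$. Since $1-\cos x\le x^2/2$, (20) also gives $\operatorname{Var}(\operatorname{Re}U)\ge1/2-O(s)$. For small $s$, it follows that $\operatorname{Var}\langle y,U\rangle\ge1/9$ on the disc $\Omega=\{|y-1|\le1/4\}$.

*Step 2: concentration of the amplitude.* Fix $T\ge1$, and let $r\le T$ and $y\in\Omega$. Then $p(y|r)\ge c_T$. Also, the law of $U$ given $(R,Y)=(r,y)$ has density at least $e^{-5T}$ with respect to $\nu$.

Let $F(r,y)=\mathbb E[\langle y,U\rangle|R=r,Y=y]$ and $\bar F(y)=\mathbb E[\langle y,U\rangle|Y=y]$. The derivative $\partial_rF$ is twice the conditional variance of $\langle y,U\rangle$, so it is at least $c_T$. Pinsker's inequality, applied to $D(P_{U|R,Y}\|P_{U|Y})$, yields

$$
I(R;U|Y)\ge c_T\int_\Omega\int_{[0,T]}\big(F(r,y)-\bar F(y)\big)^2\mu(dr)\,dy\ge c_T'\iint_{[0,T]^2}(r-r')^2\mu(dr)\mu(dr').
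$$

Put $r_0=\mathbb E[R|R\le1]=O(\sqrt s)$. Restricting $r'$ to $[0,1]$ and applying Jensen's inequality gives $\mathbb E[(R-r_0)^2;R\le T]=O_T(s^4)$. Hence

$$
\mathbb E\big[|R^2-r_0^2|;R\le T\big]=O_T(s^{5/2}). \tag{22}
$$

Taking $T=1$ and using (21), we find $r_0^2=s+O(s^2)$.

*Step 3: the divergence.* For fixed $y$, the value $p_r(y)$ is at most $1/\pi$ and is Lipschitz in $r^2$ for $r\le T$. By (21) and (22),

$$
|p^\circ(y)-p_{r_0}(y)|\le O_{T,y}(s^{5/2})+Cs^2/T^2.
$$

Since $T$ is arbitrary, $p^\circ(y)=p_{r_0}(y)+o(s^2)$.

Every sequence $s\to0$ has a subsequence on which $(r_0^2-s)/s^2$ converges to some $\alpha$. Along it, (19) holds with $p^\circ$ in place of $p_r$. Convexity of relative entropy gives $\Gamma(s)\ge D(p\|\phi_s)\ge D(p^\circ\|\phi_s)$. By Fatou's lemma,

$$
\liminf\frac{\Gamma(s)}{s^4}\ge\liminf\frac1{s^4}\int\phi_s\,\omega(p^\circ/\phi_s-1)\ge\frac{\alpha^2}{2}+\frac18\ge\frac18 .
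$$

This completes the proof of Theorem 3. ∎

## VII. Conclusions

We have studied the largest sum of the amplitude and phase terms over the AWGN channel, for independent amplitude and phase under an average power constraint. Every maximizing input lies on a discrete set of rings, which is infinite above 0 dB. Suitable finite product-APSK constellations strictly outperform the Gaussian input that they were designed to imitate. The least loss relative to capacity is asymptotic to $s^4/8$ at low SNR and to $(\log s)/(8s)$ at high SNR.

Two structural questions remain open. We have not determined the phase distribution of a joint maximizer of (2), although the best phase is finite for a Rayleigh amplitude and uniform under envelope demapping. We also do not know whether the number of rings is infinite for every $s\le1$.

## Appendix

### A. Proof of the Continuity of $J_b$

Let $(\mu_n,\nu_n)\to(\mu,\nu)$ weakly, with second moments at most $s$. The output densities converge pointwise and are bounded by $1/\pi$. Each of them satisfies

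$$
0\le-p(y)\log p(y)\le|y|p(y)+e^{-|y|}.
$$

By the moment bound, the region $|y|>T$ contributes to the entropy an amount that tends to zero as $T\to\infty$, uniformly in $n$. Hence $h(Y)$ converges.

The same argument applies to $h(Y|U)=h(R+W)$. It also shows that $i(r)$ is jointly continuous in $(r,\nu)$. Since $0\le i(r)\le\log(1+r^2)$, uniform integrability gives the convergence of $\mathbb E\,i(R)$, and thus of $h(Y|R)$. ∎

### B. Proof of Lemma 1

Fix $\kappa$ with $q<\kappa<\sqrt q$, and let $\mathcal E=\{R>\kappa|Y|\}$. The idea is that, far from the origin, the ratio $R/|Y|$ concentrates near $\sqrt q$ given $Z$, but rarely exceeds $q$ by much given $Y$.

By (3), the joint densities of $(R,Y)$ and of $(R,Z)$ are proportional to

$$
r\,e^{-r^2/q-|y|^2}M(ry)\qquad\text{and}\qquad r^{-1}e^{-r^2/q-|z|^2/r^2}M(z),
$$

respectively. In particular, the density of $Z$ is bounded below on bounded sets.

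Write $R/|Y|=R^2/|Z|=\sqrt q\,e^S$. Given $Z=z$, the density of $S$ at $x$ is proportional to $\exp(-2|z|\cosh x/\sqrt q)$. The event $\mathcal E^c$ is $\{S\le-x_0\}$, where $x_0=\log(\sqrt q/\kappa)>0$. Since $\cosh(x+x_0)\ge\cosh x+\cosh x_0-1$ for $x\ge0$,

$$
P(\mathcal E^c|Z)\le e^{-c|Z|}. \tag{23}
$$

Given $Y=y$, put $a=q|y|$. The density of $R$ is proportional to $re^{-(r-a)^2/q}$ times $e^{-2r|y|}M(ry)$. The second factor is nonincreasing in $r$, so omitting it makes the law stochastically larger. Therefore

$$
\mathbb E\Big[e^{\max(R-a,0)^2/(2q)}\,\Big|\,Y=y\Big]\le1+\frac{\int_0^\infty(a+t)e^{-t^2/(2q)}dt}{\int_0^\infty(a+t)e^{-t^2/q}dt}\le3.
$$

On $\mathcal E$ we have $R-a\ge(1-q/\kappa)R$ and $|Z|\le R^2/\kappa$. After decreasing $c$ if necessary, it follows that

$$
\mathbb E\big[e^{c|Z|}\mathbf 1_{\mathcal E}\,\big|\,Y\big]\le3. \tag{24}
$$

By (24) and Cauchy–Schwarz,

$$
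\mathbb E[\psi(Z)\mathbf 1_{\mathcal E}|Y]^2\le3\,\mathbb E[\psi(Z)^2e^{-c|Z|}|Y].
$$

By Jensen's inequality and (23),

$$
\mathbb E\big[\mathbb E[\psi(Z)\mathbf 1_{\mathcal E^c}|Y]^2\big]\le\mathbb E[\psi(Z)^2e^{-c|Z|}].
$$

Combining the two parts proves (9) with $C=8$. ∎

### C. Proof of Lemma 2

Consider any sequence of inputs, points $y_n$ with $\rho_n=|y_n|\to\infty$, and numbers $a_n$ for which the integral in (18) tends to zero. It suffices to show that

$$
p_n(y_n)/a_n\to1,\qquad\liminf_n\rho_n^2\,I(R;U|Y=y_n)\ge1/8.
$$

By rotation we may take $y_n=\rho_n$. Bayes' rule gives

$$
e^{|w|^2}\,\frac{p_n(y_n+w)}{a_n}=\frac{p_n(y_n)}{a_n}\,\mathbb E\big[e^{2\langle w,X-y_n\rangle}\,\big|\,Y=y_n\big].
$$

These functions of $w$ are convex, and they converge to $e^{|w|^2}$ in $L^1$ of the unit disc. Finite convex functions that converge on a dense subset of an open convex set converge throughout it [12, Theorem 10.8]. Applying this to almost everywhere convergent subsequences gives pointwise convergence for $|w|<1$.

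At $w=0$ we obtain $p_n(y_n)/a_n\to1$. By the continuity theorem for moment generating functions, the posterior law of $X-y_n$ then converges weakly to $\mathrm{CN}(0,1)$.

From now on all probabilities refer to the posterior. Put

$$
A=R-\rho_n,\qquad B=2\rho_n^2(1-\operatorname{Re}U).
$$

As functions of $\xi=X-y_n$, these converge locally uniformly to $\operatorname{Re}\xi$ and $(\operatorname{Im}\xi)^2$. So $(A,B)$ converges in law to $(N,N'^2)$.

The posterior of $(R,U)$ is proportional to $e^{-r^2+2r\rho_n\operatorname{Re}u}\mu(dr)\nu(du)$, and

$$
2R\rho_n\operatorname{Re}U=2R\rho_n-B-AB/\rho_n.
$$

Thus the law of $(A,B)$ is a product measure reweighted by $e^{-AB/\rho_n}$.

Fix $T$, and condition on the product event $\mathcal F=\{|A|\le T\}\cap\{B\le T\}$. Let $\bar A$ and $\bar B$ be the conditional means. Expanding the exponential shows that the conditional law has density

$$
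1-\rho_n^{-1}(A-\bar A)(B-\bar B)+O_T(\rho_n^{-2})
$$

with respect to the product of its marginals, uniformly on $\mathcal F$. Therefore

$$
I(A;B|\mathcal F)=\frac{\operatorname{Var}(A|\mathcal F)\operatorname{Var}(B|\mathcal F)}{2\rho_n^2}+O_T(\rho_n^{-3}).
$$

By data processing and the chain rule,

$$
I(R;U)\ge I(A;B)\ge I\big(A;B\,\big|\,\mathbf 1_{\{|A|\le T\}},\mathbf 1_{\{B\le T\}}\big)\ge P(\mathcal F)\,I(A;B|\mathcal F).
$$

Let $n\to\infty$ and then $T\to\infty$. The lower limit of $\rho_n^2I(R;U)$ is at least $\frac12\operatorname{Var}(N)\operatorname{Var}(N'^2)=\frac18$. ∎
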